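# Minimax oracle inequalities for weighted group Lasso in high-dimensional misspecified Cox models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive nonasymptotic oracle inequalities for the weighted group Lasso when a Cox model is fitted to survival data from an arbitrary distribution. The time-dependent covariates are bounded, but their paths need only be measurable. We require no lower bound on the at-risk probability, no prior localization of the estimator, and no curvature away from the pseudo-true parameter. We also prove a matching lower bound. Suppose that $s$ of $G$ groups of size $d$ are active, the event probability is $\pi$, and relative risks are at most $\Gamma$. For well-conditioned designs and above an explicit sample size, the minimax squared error has order $\Gamma s\{d+\log(eG/s)\}/(n\pi)$. The factor $\Gamma$, which can be exponential in the size of the coefficients, is the price of misspecification. The main tool is a Bernstein inequality for the partial likelihood score that uses no martingale structure.

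**Keywords:** Misspecified Cox model; Time-dependent covariates; Weighted group Lasso; Oracle inequalities; Minimax lower bound; Decoupling

## 1 Introduction

Survival studies often record many more covariates than subjects, and the covariates often come in groups, such as the genes of a pathway. A standard analysis adds a Lasso penalty (Tibshirani [18]) or a group Lasso penalty (Yuan and Lin [23]) to the partial likelihood of Cox [6]. The Cox model is rarely exact. When it fails, the partial likelihood targets a pseudo-true parameter $\beta^*$; see Struthers and Kalbfleisch [17] and Lin and Wei [13].

For correctly specified models, Huang et al. [9], Honda and Yabe [8] and Yu et al. [22] obtain high-dimensional error bounds from the martingale property of the score. Bradic and Song [5] keep proportional hazards but allow a nonparametric regression function. Without the martingale property, Kong and Nan [10] prove oracle inequalities for the Lasso with time-independent covariates. Kong et al. [11] give asymptotic rates and inference in that setting for a bounded linear predictor and $s=o(\sqrt n/\log p)$.

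The closest result is Theorem 4.1 of Xiao, Yan, Zhang and Zhang [21], which covers groups, time-dependent covariates and misspecification. Let the covariates be bounded by $L$, let $\|\beta^*\|_1\le B$, and let $p_\tau$ be the probability of being at risk at the end of the study. Their tuning parameter, like that of [10], is proportional to $e^{2LB}/p_\tau$. For $s$ active groups of size $d$, their squared prediction error has order

$$\frac{e^{4LB}}{p_\tau^2}\cdot\frac{sd\log p}{n}. \tag{1.1}$$

They assume that the estimator lies in a fixed ball around $\beta^*$ and that the risk is strongly convex on that ball. These papers do not determine whether the exponential factor is needed. We show that, for well-conditioned designs and a fixed event probability, the correct order is

$$e^{2LB}\cdot\frac{s\{d+\log(eG/s)\}}{n}. \tag{1.2}$$

Contributions:

- Theorem 4.1 removes $p_\tau$, the localization assumption and exact sparsity, and it needs curvature only at $\beta^*$. Its leading term involves only the sandwich variance of Lin and Wei. In the worst case it replaces $e^{4LB}/p_\tau^2$ by $e^{2LB}$.
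- Theorem 4.2 replaces the largest relative risk by a moment of the relative risk, which can stay bounded as $B\to\infty$.
- Theorem 4.3 shows that no estimator improves on (1.2). The exponent $2LB$ is unavoidable even for time-independent covariates. We are not aware of an earlier minimax lower bound that quantifies this cost of misspecification.

Section 2 reviews the misspecified Cox model, and Sect. 3 introduces the estimator and the assumptions. Section 4 states the results, which are proved in Sect. 5.

## 2 A short review of misspecified Cox models

We observe i.i.d. copies $O_1,\dots,O_n$ of $O=(T,\Delta,z(\cdot))$. Here $T\in[0,\infty)$ is the observed time, $\Delta$ is the event indicator, and $z(t)\in\mathbb R^p$ is bounded and jointly measurable in $t$ and the sample point. Ties and informative censoring are allowed. Put

$$Y(t)=1(T\ge t),\qquad y(t)=P(T\ge t),\qquad \pi=P(\Delta=1)>0.$$

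Let $F$ be the law of $T$ given $\Delta=1$, and let $\mathbb F_n=n^{-1}\sum_i\Delta_i\delta_{T_i}$, so that $\mathrm E\,\mathbb F_n=\pi F$. Only times with $y(t)>0$ are considered.

The working model has hazard $h_0(t)e^{z(t)^\top\beta}$. Let $R_n(t,\beta)=n^{-1}\sum_jY_j(t)e^{z_j(t)^\top\beta}$ and $R=\mathrm ER_n$. The empirical and population losses are the convex functions

$$\ell_n(\beta)=-\frac1n\sum_{i=1}^n\Delta_i\{z_i(T_i)^\top\beta-\log R_n(T_i,\beta)\},\qquad \ell(\beta)=-\mathrm E\,\Delta\{z(T)^\top\beta-\log R(T,\beta)\}.$$

As in [21], $\beta^*$ is a minimizer of $\ell$, assumed to exist. Define

$$W(t)=\frac{Y(t)e^{z(t)^\top\beta^*}}{R(t,\beta^*)},\qquad x(t)=z(t)-\mathrm E[W(t)z(t)],\qquad P_tf=\mathrm E[W(t)f(x(t))].$$

Since $\mathrm EW(t)=1$, $P_t$ is a centered probability law on $\mathbb R^p$. Let $\Sigma_t$ be its covariance matrix, and put $H=\int\Sigma_t\,dF(t)$. Differentiating $\ell$ gives

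$$\mathrm E[\Delta x(T)]=0,\qquad \nabla^2\ell(\beta^*)=\pi H. \tag{2.1}$$

We measure prediction error by $\|v\|_H^2=v^\top Hv$. The influence function of Lin and Wei [13] and its covariance are

$$\psi=\Delta x(T)-\pi\int W(t)x(t)\,dF(t),\qquad V=\mathrm E\,\psi\psi^\top.$$

In a correctly specified Cox model with predictable covariates, $\psi$ is a martingale integral and $V=\pi H$; see [1, 13]. In general $V$ can be much larger.

## 3 Weighted group Lasso and assumptions

Partition the coordinates into $G$ groups of sizes $d_1,\dots,d_G$. Write $v^g$ for the $g$th block of a vector, $V_g$ for the $g$th diagonal block of a matrix, and $v_S$ for the restriction of $v$ to a set $S$ of groups. The Euclidean norm is $|\cdot|$, and $\|X\|_{L^q}=(\mathrm E\|X\|^q)^{1/q}$. Unless stated otherwise, $C$ and $c$ are positive universal constants that may change from line to line.

For fixed weights $w_g>0$ and $\lambda>0$, the estimator is any

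$$\hat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\{\ell_n(\beta)+\lambda\|\beta\|_w\},\qquad \|\beta\|_w=\sum_gw_g|\beta^g|. \tag{3.1}$$

A minimizer exists because $\ell_n\ge-\log n$. We use two assumptions.

- (A.1): Almost surely, every coordinate of $z(t)$ lies in $[-L,L]$ for all $t$.
- (A.2): Almost surely, $W(t)\le\Gamma/y(t)$ for all $t$.

After deleting a null set, we take both to hold surely. Assumption (A.2) says that the fitted risk of a subject at risk is at most $\Gamma$ times the average fitted risk among those at risk. Necessarily $\Gamma\ge1$, and (A.1) implies (A.2) with $\Gamma=e^{2L\|\beta^*\|_1}$. Put

$$N=\frac{n\pi}{\Gamma},\qquad \sigma_g^2=\operatorname*{ess\,sup}_{t\sim F}\|(\Sigma_t)_g\|_{\rm op},\qquad L_w=L\max_g\frac{\sqrt{d_g}}{w_g}.$$

We have $\operatorname{tr}(\Sigma_t)_g\le L^2d_g$, and hence $\sigma_g^2\le L^2d_g$. The number $N$ acts as an effective sample size. A bounded likelihood ratio reduces the sample size in a similar way under covariate shift; see Ma et al. [15].

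**Lemma 3.1** *For nonincreasing $f\ge0$, we have $\int f(y(t))\,dF(t)\le\int_0^1f(\pi a)\,da$. Under (A.1) and (A.2), every unit vector $v$ supported on group $g$ satisfies*

$$(v^\top Vv)^{1/2}\le\{\mathrm E\,\Delta(v^\top x(T))^2\}^{1/2}+2\sigma_g\sqrt{\pi\Gamma},\qquad\text{and}\qquad \operatorname{tr}V_g\le16L^2d_g\pi\Gamma. \tag{3.2}$$

*Proof* The first claim follows from $y(t)\ge\pi F([t,\infty))$ and $F\{t:F([t,\infty))\le a\}\le a$. In particular, $\int y^{-1/2}dF\le2\pi^{-1/2}$. Also $\mathrm E[W(t)^2x(t)x(t)^\top]\preceq\Gamma\Sigma_t/y(t)$ and $|x^g(t)|\le2L\sqrt{d_g}$. Minkowski's inequality, applied to $v^\top\psi$ and to $\psi^g$, now gives (3.2). □

## 4 Oracle inequalities and their optimality

### 4.1 Outline of the nonasymptotic analysis

The arguments in [10, 21] bound risk-set averages uniformly in time, and they bound the denominator below by a multiple of $p_\tau e^{-LB}$. We estimate each average at a fixed time and then integrate over the event times. Decoupling justifies the integration although the event times and the risk sets come from the same subjects. The error at time $t$ is proportional to $y(t)^{-1/2}$, which is integrable by Lemma 3.1. For this reason neither path regularity nor $p_\tau$ appears.

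The proof of the oracle inequality has three steps.

- *Step 1*: Use a bound on the score to place the error in a restricted set.
- *Step 2*: Bound the Bregman divergence of $\ell_n$ below by a truncated quadratic function.
- *Step 3*: Compare that function with its population version at a single radius, and conclude by convexity.

Truncated quadratics are used for generalized linear models by Negahban et al. [16]. Localization by convexity follows van de Geer [19].

### 4.2 Bounds for the score and the curvature

Fix $k\ge0$, and define

$$\Omega(v)=\|v\|_w+\sqrt k\,|v|,\qquad G_k=\sum_g\min(1,w_g^2/k),$$

where each minimum equals $1$ if $k=0$. The choice $k=0$ leads to the usual factor $\log G$. For unit weights, $k=s$ leads to $\log(G/s)$. Using an additional Euclidean term for this purpose is in the spirit of Bellec et al. [2]. Fix $q\ge\max(2,\log G_k)$, and put

$$\Psi(x)=\Big\{\sum_g\min(1,w_g^2/k)\,(|x^g|/w_g)^q\Big\}^{1/q}.$$

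For all $x,v$ and every random vector $X$,

$$|x^\top v|\le\Psi(x)\Omega(v),\qquad \|\Psi(X)\|_{L^q}\le e\max_g\|X^g\|_{L^q}/w_g. \tag{4.1}$$

The second inequality follows from $G_k^{1/q}\le e$. For the first, let $\Psi(x)=1$. Groups with $|x^g|\le w_g$ contribute at most $\|v\|_w$. The other groups have $w_g^2<k$, and over them $\sum|x^g|^2\le\sum w_g^2(|x^g|/w_g)^q\le k$. They therefore contribute at most $\sqrt k|v|$.

For $q\le N$, put $\eta=(q/N)\log(eN/q)$, which is at most $2\sqrt{q/N}$. Define

$$a_g=\sqrt{\frac{\operatorname{tr}V_g+q\|V_g\|_{\rm op}}n}+\pi L\sqrt{d_g}\,\eta,\qquad b_g=\pi\sqrt{\frac{L^2d_g+q\sigma_g^2}N}+\pi L\sqrt{d_g}\,\eta. \tag{4.2}$$

The first proposition is a Bernstein inequality for the score $U_n=\nabla\ell_n(\beta^*)$.

**Proposition 4.1** *Under (A.1), (A.2) and $q\le N$, we have $\|U_n^g\|_{L^q}\le Ca_g$ for every $g$.*

Next, let $\bar W(t)=n^{-1}\sum_jW_j(t)$, which is positive at every observed event time. Put

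$$\hat P_tf=\frac1{n\bar W(t)}\sum_jW_j(t)f(x_j(t)),\qquad m(t)=\hat P_tx,\qquad \phi(a)=\min(a^2,1),$$

$$\hat Q(v)=\int\hat P_t\phi\big(v^\top(x-m(t))\big)\,d\mathbb F_n(t),\qquad Q(v)=\int P_t\phi(v^\top x)\,dF(t).$$

For $r>0$, let $Z_r=r^{-1}\sup_{\Omega(v)\le r}|\hat Q(v)-\pi Q(v)|$.

**Proposition 4.2** *Under (A.1), (A.2) and $q\le N$, we have $\|Z_r\|_{L^q}\le C\max_gb_g/w_g$ for every $r>0$.*

For bounds in expectation, $\Gamma$ can be replaced by

$$\Gamma_2=1+\pi\Big[\int\{\mathrm EW(t)^2\}^{1/2}dF(t)+\mathrm E\{W(T)^{1/2}\mid\Delta=1\}\Big]^2.$$

Lemma 3.1 shows that $\Gamma_2\le17\Gamma$.

**Proposition 4.3** *Under (A.1), for every $n$ and $r>0$, we have $\mathrm E\Psi(U_n)+\mathrm EZ_r\le CL_w\sqrt{\pi\Gamma_2q/n}$.*

### 4.3 Oracle inequalities under a restricted eigenvalue condition

**Definition** Let $S$ be any set of groups, and let $\epsilon\in(0,1)$. The *restricted eigenvalue condition* holds with constant $\Phi>0$ if

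$$\Omega(v)\le\Phi\|v\|_H\quad\text{whenever}\quad\|v_{S^c}\|_w\le\|v_S\|_w+\epsilon\,\Omega(v). \tag{4.3}$$

We denote by $K$ any constant such that

$$\int P_t|v^\top x|^3dF(t)\le K\|v\|_H^3\quad\text{whenever}\quad\Omega(v)\le\Phi\|v\|_H. \tag{4.4}$$

Condition (4.3) involves only the population Hessian at $\beta^*$. The constant $K$ is a version of the nonlinearity coefficient of Belloni and Chernozhukov [3]. It imposes no further assumption, since $|v^\top x|\le2L_w\|v\|_w$ shows that $K=2L_w\Phi$ is always admissible.

**Theorem 4.1** *Assume (A.1), (A.2) and (4.3), and let $\max(2,\log G_k)\le q\le N$. For a sufficiently large universal constant $C$, let $\lambda\le\bar\lambda$ satisfy*

$$\lambda\ge C\epsilon^{-1}\max_ga_g/w_g,\qquad\bar\lambda\ge C\max_gb_g/w_g.$$

*With probability at least $1-2e^{-q}$, the following statements hold for every solution of (3.1).*

*(a) If $25K\Phi\bar\lambda\le\pi$, then*

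$$\max\big\{\Omega(\hat\beta-\beta^*),\ \Phi\|\hat\beta-\beta^*\|_H\big\}\le\max\Big\{\frac{24\lambda\Phi^2}\pi,\ \frac{4\|\beta^*_{S^c}\|_w}\epsilon\Big\}. \tag{4.5}$$

*(b) If $k=0$, then even without the condition in (a), inequality (4.5) holds with $24\lambda$ replaced by $25J\bar\lambda$, where $J=\max(1,8L_w\|\beta^*\|_w)$.*

The estimator does not use $\bar\lambda$, and in (a) this number enters only the sample size condition. The choice $w_g\propto a_g$ penalizes each group according to its own sandwich variance.

**Theorem 4.2** *Assume only (A.1) and (4.3). Let $q\ge\max(2,\log G_k)$, $\delta\in(0,1)$ and*

$$\lambda=\bar\lambda\ge C(\epsilon\delta)^{-1}L_w\sqrt{\pi\Gamma_2q/n}.$$

*Then, for every $n$, statements (a) and (b) of Theorem 4.1 hold with probability at least $1-\delta$.*

For example, let $z$ be time-independent and uniform on $\{-1,1\}^p$, let $|\beta^*|\le1$, and let $y(t)\ge y_0$ for $F$-almost every $t$. Then $R(t,2\beta^*)\le e^2$, and the Cauchy–Schwarz inequality gives $R(t,\beta^*)\ge y_0^2e^{-1/2}$. It follows that $\Gamma_2\le Cy_0^{-4}$, however large $\|\beta^*\|_1$ is.

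The next corollary puts Theorem 4.1 in the form used in [21]. There $\Sigma$ is the second moment matrix of a test covariate, so that $v^\top\Sigma v$ is a squared prediction error.

**Corollary 4.1** *Assume (A.1) and $0<\|\beta^*\|_1\le B$. Let $S$ be the set of active groups, $\gamma^*=\sum_{g\in S}d_g$ and $w_g=\sqrt{d_g}$. Suppose that, for some $\Sigma\succeq0$, $c_l,\kappa>0$ and $c_0>1$,*

$$\nabla^2\ell(\beta^*)\succeq c_l\Sigma,\qquad v^\top\Sigma v\ge\kappa|v_S|^2\ \text{ whenever }\|v_{S^c}\|_w\le c_0\|v_S\|_w.$$

*Let $\max(2,\log G)\le q\le n\pi e^{-2LB}$ and $\lambda\ge CLe^{LB}\sqrt{\pi q/n}$. With probability at least $1-2e^{-q}$,*

$$\|\hat\beta-\beta^*\|_w\le\frac{CJ\gamma^*\lambda}{\kappa c_l},\qquad(\hat\beta-\beta^*)^\top\Sigma(\hat\beta-\beta^*)\le\frac{CJ^2\gamma^*\lambda^2}{\kappa c_l^2}.$$

*Here $C$ depends only on $c_0$. One may take $J=1$ if $50(1+c_0)^2L\gamma^*\lambda\le\kappa c_l$, and $J=\max(1,8L\|\beta^*\|_w)$ otherwise.*

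For $J=1$, these bounds have the same form as those of [21, Theorem 4.1], with $e^{LB}$ in place of $e^{2LB}/p_\tau$ in the tuning parameter. That theorem is stated with $c_0=1$. Its derivation of this cone adds a term to only one side in passing from its (5.2) to its (5.3), so we work with an arbitrary $c_0>1$. The additive slack in its group stabil condition can be set to zero by rescaling $v$.

### 4.4 Minimax rates and the price of misspecification

Let all groups have size $d$, and take $w_g=1$ and $L=1$. Fix $2\le s\le G/2$, $\pi\in(0,1]$ and $q=\log(G/s)+5$. Let $D$ be a sufficiently large constant.

For $1\le\nu\le\Gamma$, let $\mathcal P(\Gamma,\nu)$ be the class of laws that satisfy (A.1) and (A.2), have event probability $\pi$ and at most $s$ nonzero groups in $\beta^*$, and obey

$$H\succeq D^{-1}I_p,\qquad\int P_t|v^\top x|^3dF\le D|v|^3,\qquad\sigma_g^2\le D,\qquad\|V_g\|_{\rm op}\le9D\pi\nu \tag{4.6}$$

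for all $v$ and $g$.

The parameter $\nu$ measures misspecification. For correctly specified models, the last condition in (4.6) follows from the third with $\nu=1$. For $\nu=\Gamma$, it follows from (3.2) as soon as $\mathrm E[x^g(T)x^g(T)^\top\mid\Delta=1]\preceq DI_d$, whatever the true hazard is.

Let $\mathcal L(u)$ be any one of the losses $|u|^2$, $\|u\|_H^2$ and $s^{-1}\|u\|_w^2$. In the next theorem the constants depend only on $D$.

**Theorem 4.3** *(a) Suppose that $s\{(d+q)/N+d\eta^2\}\le c$, and take $\lambda=C\pi\{\nu(d+q)/(n\pi)+d\eta^2\}^{1/2}$. Under every law in $\mathcal P(\Gamma,\nu)$, with probability at least $1-2e^{-q}$,*

$$\mathcal L(\hat\beta-\beta^*)\le Cs\Big\{\frac{\nu(d+q)}{n\pi}+d\eta^2\Big\}.$$

*(b) If $\pi\le1/4$ and $21\le\nu\le\Gamma$, then for every $n$ and every estimator $\tilde\beta$,*

$$\sup_{P\in\mathcal P(\Gamma,\nu)}P\Big(\mathcal L(\tilde\beta-\beta^*)\ge c\min\Big\{1,\frac{\nu s(d+q)}{n\pi}\Big\}\Big)\ge\frac14.$$

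*(c) Restrict the class to time-independent covariates, and weaken the first condition in (4.6) to $H\succeq(D\log\nu)^{-1}I_p$. Then (b) holds with the threshold $c\min\{(\log\nu)^{-2},\ \nu s(d+q)/(n\pi\log\nu)\}$.*

Consider the worst case $\nu=\Gamma$. If $N\ge q^2\log^2q$, then $\eta^2\le C/N$. Hence, in the parameter range of (b), the minimax rate is

$$\frac{\Gamma s\{d+\log(eG/s)\}}{n\pi}\qquad\text{whenever}\quad N\ge C\{s(d+q)+q^2\log^2q\}.$$

For $d=1$, the term $q^2\log^2q$ can be dropped because $\eta^2\le4q/N$. By (b), no estimator is consistent unless $N/\{s(d+q)\}\to\infty$. For $21\le\nu<\Gamma$, the bounds also match once $n$ is large, since $\eta^2=O(n^{-2}\log^2n)$. For correctly specified models, the leading term in (a) is free of $\Gamma$.

The laws constructed for (b) have $p_\tau\ge\pi$. They also satisfy $\|\beta^*\|_1\le(\log\nu+1)/2$ when $n\pi\ge\nu s^2d(d+q)$. For $B\ge3$, take $\nu=e^{2B-1}$ in (b) and $\nu=\Gamma=e^{2B}$ in (a). This shows that (1.2) is the minimax rate under the constraint $\|\beta^*\|_1\le B$, for large $n$.

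## 5 Proofs

### 5.1 Proofs of Theorems 4.1 and 4.2 and Corollary 4.1

Put $u=\hat\beta-\beta^*$ and $\rho=25\bar\lambda\Phi/\pi$. Consider the events

$$\mathcal A=\{\Psi(U_n)\le\epsilon\lambda/2\},\qquad\mathcal B=\{Z_{\Phi\rho}\le\bar\lambda\}.$$

Markov's inequality gives $P(X>e\|X\|_{L^q})\le e^{-q}$. In the setting of Theorem 4.1, inequality (4.1) and Propositions 4.1 and 4.2 therefore give $P(\mathcal A\cap\mathcal B)\ge1-2e^{-q}$. In the setting of Theorem 4.2, Proposition 4.3 gives $P(\mathcal A\cap\mathcal B)\ge1-\delta$. We work on $\mathcal A\cap\mathcal B$.

*Step 1: The restricted set.* Let $D_n(v)=\ell_n(\beta^*+v)-\ell_n(\beta^*)-U_n^\top v$. For $v$ in the segment $[0,u]$, convexity shows that the objective in (3.1) is no larger at $\beta^*+v$ than at $\beta^*$. Thus

$$0\le D_n(v)\le\tfrac12\epsilon\lambda\Omega(v)+\lambda(\|\beta^*\|_w-\|\beta^*+v\|_w)\le\tfrac32\lambda\Omega(v). \tag{5.1}$$

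Taking $v=u$ gives

$$\|u_{S^c}\|_w\le\|u_S\|_w+\tfrac12\epsilon\,\Omega(u)+2\|\beta^*_{S^c}\|_w.$$

If $\Omega(u)>\Phi\|u\|_H$, then $u$ lies outside the cone in (4.3). The last display then gives $\Omega(u)<4\|\beta^*_{S^c}\|_w/\epsilon$, and both conclusions follow. We may therefore assume that $0<\Omega(u)\le\Phi\|u\|_H$.

*Step 2: A lower bound for $D_n$.* Direct calculation gives

$$D_n(v)=\int\log\hat P_te^{v^\top(x-m(t))}\,d\mathbb F_n(t).$$

We have $e^a\ge1+a+\phi(a)/e$ for all real $a$, and $\log(1+a/e)\ge a/4$ for $a\in[0,1]$. Also $\phi(ta)\ge t^2\phi(a)$ for $t\in[0,1]$. Hence, for every $v$,

$$D_n(tv)\ge t^2\hat Q(v)/4,\qquad0\le t\le1. \tag{5.2}$$

*Step 3: The error bounds.* Let $v=\rho u/\|u\|_H$, so that $\Omega(v)\le\Phi\rho$. We claim that

$$Q(v)\ge\rho^2/2\quad\Longrightarrow\quad\|u\|_H\le24\lambda\Phi/\pi<\rho. \tag{5.3}$$

Indeed, on $\mathcal B$ the hypothesis gives $\hat Q(v)\ge\pi\rho^2/2-\bar\lambda\Phi\rho\ge\pi\rho^2/4$. Put $t=\min(1,\|u\|_H/\rho)$, so that $tv\in[0,u]$. By (5.1) and (5.2),

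$$\pi t^2\rho^2/16\le\tfrac32\lambda\Phi t\rho.$$

Thus $\min(\rho,\|u\|_H)=t\rho\le24\lambda\Phi/\pi<\rho$, which proves (5.3).

In case (a) we have $K\rho\le1$. Since $\phi(a)\ge a^2-|a|^3/2$, condition (4.4) gives $Q(v)\ge\rho^2-K\rho^3/2\ge\rho^2/2$. Now (5.3) proves (4.5).

In case (b) we have $\Omega=\|\cdot\|_w$. Inequality (5.1) and $\|\beta^*+u\|_w\ge\|u\|_w-\|\beta^*\|_w$ give $\|u\|_w\le4\|\beta^*\|_w$. Hence $|u^\top x|\le J$ on the support of every $P_t$. If $\|u\|_H>J\rho$, then $|v^\top x|\le1$ and $Q(v)=\rho^2$, which contradicts (5.3). Therefore $\|u\|_H\le J\rho$, which proves (b). □

*Proof of Corollary 4.1* Take $k=0$, $\Gamma=e^{2LB}$ and $\epsilon=(c_0-1)/(c_0+1)$. The cone in (4.3) is then $\|v_{S^c}\|_w\le c_0\|v_S\|_w$. On this cone,

$$\|v\|_w^2\le(1+c_0)^2\gamma^*|v_S|^2\le\Phi^2\|v\|_H^2,\qquad\Phi^2=\frac{(1+c_0)^2\pi\gamma^*}{\kappa c_l}.$$

By (3.2) and $\eta\le2\sqrt{q/N}$, both $a_g$ and $b_g$ are at most $CL\sqrt{d_g\pi\Gamma q/n}$. Apply Theorem 4.1 with $\bar\lambda=\lambda$ and $K=2L\Phi$, and use $u^\top\Sigma u\le\pi\|u\|_H^2/c_l$. □

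### 5.2 Proofs of the propositions

Let $\xi_j$ be independent random signs, independent of all other variables. We use four standard inequalities. Parts (i)–(iii) can be found in Ledoux and Talagrand [12, Chaps. 4 and 6]. Part (iv) is the integrated form of Talagrand's inequality (see Bousquet [4]), applied to linear functionals of norm one.

**Lemma 5.1** *Let $q\ge1$.*

*(i) (Symmetrization) For independent bounded random elements $X_j$ of a separable Banach space, $\|\sum(X_j-\mathrm EX_j)\|_{L^q}\le2\|\sum\xi_jX_j\|_{L^q}$.*

*(ii) (Contraction) If the functions $\phi_j$ are $2$-Lipschitz and vanish at $0$, and $\mathcal T\subset\mathbb R^n$ is bounded, then*

$$\Big\|\sup_{t\in\mathcal T}\Big|\sum\xi_j\phi_j(t_j)\Big|\Big\|_{L^q}\le4\Big\|\sup_{t\in\mathcal T}\Big|\sum\xi_jt_j\Big|\Big\|_{L^q}.$$

*(iii) (Khintchine–Kahane) For fixed Euclidean vectors $x_j$, $\|\sum\xi_jx_j\|_{L^q}\le C(q\sum|x_j|^2)^{1/2}$.*

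*(iv) For independent centered Euclidean vectors with $|X_j|\le M$ and $\Xi=\sum\mathrm EX_jX_j^\top$,*

$$\Big\|\sum X_j\Big\|_{L^q}\le C\big\{(\operatorname{tr}\Xi+q\|\Xi\|_{\rm op})^{1/2}+qM\big\}.$$

#### 5.2.1 Integration over the event times

Assume (A.1), (A.2) and $q\le N$, and discard the $F$-null set on which the bounds defining the $\sigma_g$ fail. Put

$$\theta(t)=\frac{\Gamma q}{ny(t)},\qquad I=\{t:\theta(t)\le1\}.$$

Both $W(t)/n$ and $\mathrm EW(t)^2/n$ are at most $\theta(t)/q$. Lemma 3.1 gives

$$\int\sqrt\theta\,dF\le2\sqrt{q/N},\qquad\int\min(1,\theta)\,dF\le\eta,\qquad\int_{I^c}\sqrt\theta\,dF\le2\eta. \tag{5.4}$$

Since $\Gamma\ge1$, we also have $q/n\le\pi q/N\le\pi\min(\eta,\sqrt{q/N})$. For a deterministic function $0\le h\le M$, Lemma 5.1(iv) gives

$$\Big\|\int h\,d\mathbb F_n\Big\|_{L^q}\le C\Big(\pi\int h\,dF+\frac{Mq}n\Big). \tag{5.5}$$

The next lemma uses the classical decoupling argument by random partitions; see de la Peña and Giné [7] for the general theory.

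**Lemma 5.2** *Let $\zeta_j(t)=\zeta(t,O_j)$ be jointly measurable and centered, with values in a separable Banach space, and let $\bar\zeta=n^{-1}\sum_j\zeta_j$. Let $l\in\{1,2\}$ and $h=c_1\sqrt\theta+c_2\theta$ with $c_1,c_2\ge0$. Suppose that, for every $t\in I$, we have $\|\zeta_j(t)/n\|^l\le h(t)$ surely and $\|\bar\zeta(t)\|_{L^{lq}}^l\le h(t)$. Then*

$$\Big\|\int_I\|\bar\zeta(t)\|^l\,d\mathbb F_n(t)\Big\|_{L^q}\le C\pi\big(c_1\sqrt{q/N}+c_2\eta\big). \tag{5.6}$$

*For each fixed $\mathcal J\subset\{1,\dots,n\}$, the same bound holds for the $L^q$ norm of*

$$S_{\mathcal J}=\frac1n\sum_{i\in\mathcal J}\Delta_i1_I(T_i)\Big\|\frac1n\sum_{j\notin\mathcal J}\zeta_j(T_i)\Big\|^l.$$

*Proof* Condition on $(O_i)_{i\in\mathcal J}$. By Jensen's inequality, deleting independent centered summands does not increase an $L^{lq}$ norm. Minkowski's inequality therefore bounds the conditional $L^q$ norm of $S_{\mathcal J}$ by $\int_Ih\,d\mathbb F_n$. The claim for $S_{\mathcal J}$ follows from (5.4) and (5.5).

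Now let $\mathcal J$ be a uniformly random subset, independent of the data. For each $i$,

$$\sum_{j\ne i}\zeta_j(T_i)=4\,\mathrm E_{\mathcal J}\Big[1(i\in\mathcal J)\sum_{j\notin\mathcal J}\zeta_j(T_i)\Big].$$

Separating the term $j=i$ and using convexity gives

$$\int_I\|\bar\zeta\|^ld\mathbb F_n\le C\,\mathrm E_{\mathcal J}S_{\mathcal J}+C\int_Ih\,d\mathbb F_n.$$

Taking $L^q$ norms proves (5.6). □

For $t\in I$, Lemma 5.1(iv) gives $\|\bar W(t)-1\|_{L^{2q}}\le C\sqrt{\theta(t)}$. Lemma 5.2 with $l=2$, together with (5.4) and (5.5), yields

$$\Big\|\int_I(\bar W-1)^2d\mathbb F_n\Big\|_{L^q}+\|\mathbb F_n(I^c)\|_{L^q}\le C\pi\eta. \tag{5.7}$$

#### 5.2.2 Proof of Proposition 4.1

In this proof every vector is restricted to group $g$. Put $b=2L\sqrt{d_g}$, so that $|x_j(t)|\le b$ and $|m(t)|\le b$. Let $\zeta_j=W_jx_j$, so that $\bar\zeta=\bar Wm$, and let $\psi^I=\Delta x(T)-\pi\int_IWx\,dF$. Since $U_n=-n^{-1}\sum_i\Delta_ix_i(T_i)+\int m\,d\mathbb F_n$, we have

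$$U_n=-\frac1n\sum_i\psi_i^I+\int_{I^c}m\,d\mathbb F_n+\int_I(m-\bar\zeta)\,d\mathbb F_n+\int_I\bar\zeta\,d(\mathbb F_n-\pi F).$$

We bound the four terms in $L^q$.

*First term.* The vector $\psi^I$ is centered by (2.1). By (5.4) and $q/n\le\pi\eta$,

$$|\psi^I|\le b+\pi b\frac nq\int_I\theta\,dF\le2\pi b\eta\frac nq,\qquad\|\psi-\psi^I\|_{L^2}\le\pi b\sqrt{\frac nq}\int_{I^c}\sqrt\theta\,dF\le2\pi b\eta\sqrt{\frac nq}.$$

By the triangle inequality in $L^2$, replacing $V_g$ by the covariance of $\psi^I$ changes the square roots of its trace and of its operator norm by at most $2\pi b\eta\sqrt{n/q}$. Lemma 5.1(iv) now bounds the first term by $Ca_g$.

*Second term.* Its norm is at most $b\,\mathbb F_n(I^c)$, so (5.7) gives the bound $C\pi b\eta$.

*Third term.* For $t\in I$, Lemma 5.1(iv) gives $\|\bar\zeta(t)\|_{L^{2q}}^2\le Cb^2\theta(t)$. Thus Lemma 5.2 applies with $l=2$ and $h=Cb^2\theta$. The identity $m-\bar\zeta=(1-\bar W)\bar\zeta+(1-\bar W)^2m$ gives

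$$|m-\bar\zeta|\le|\bar\zeta|^2/b+2b(1-\bar W)^2.$$

By (5.6) and (5.7), the third term is bounded by $C\pi b\eta$.

*Fourth term.* It equals $n^{-2}\sum_{i,j}\chi_{ij}$, where

$$\chi_{ij}=\Delta_i1_I(T_i)\zeta_j(T_i)-\pi\int_I\zeta_j\,dF.$$

The diagonal part has norm at most $b\int_I\theta\,d(\mathbb F_n+\pi F)$, whose $L^q$ norm is at most $C\pi b\eta$. The remaining part equals $4\mathrm E_{\mathcal J}\,n^{-2}\sum_{i\in\mathcal J,j\notin\mathcal J}\chi_{ij}$.

Fix $\mathcal J$ and condition on $(O_j)_{j\notin\mathcal J}$. We then have a sum over $i\in\mathcal J$ of independent centered vectors. Apply Lemma 5.1(i) and (iii) conditionally, and then Lemma 5.2 with $l=2$. This gives

$$\Big\|n^{-2}\sum_{i\in\mathcal J,\,j\notin\mathcal J}\chi_{ij}\Big\|_{L^q}\le C\sqrt{q/n}\,\|S_{\mathcal J}\|_{L^q}^{1/2}\le Cb\sqrt{\pi\eta q/n}\le C\pi b\eta.$$

Adding the four bounds completes the proof. □

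#### 5.2.3 Proof of Proposition 4.2

Let $f_1(x)=x$, with values in $(\mathbb R^p,\Psi)$. Let $f_2(x)$ be the function $v\mapsto\phi(v^\top x)/r$, viewed as an element of the space of continuous functions on $\{\Omega(v)\le r\}$ with the supremum norm. For $f\in\{f_1,f_2\}$, put $M_f(t)=\hat P_tf-P_tf$. Since $M_{f_1}=m$ and $\phi$ is $2$-Lipschitz, (4.1) gives

$$Z_r\le2\int\|M_{f_1}\|\,d\mathbb F_n+\int\|M_{f_2}\|\,d\mathbb F_n+\Big\|\int P_tf_2\,d(\mathbb F_n-\pi F)(t)\Big\|. \tag{5.8}$$

Put $\sigma_w=\max_g(\sigma_g+L\sqrt{d_g/q})/w_g$. It suffices to bound each term in $L^q$ by

$$C\pi\big(\sigma_w\sqrt{q/N}+L_w\eta\big), \tag{5.9}$$

since this is at most $C\max_gb_g/w_g$.

*The first two terms.* Because $\phi(a)\le|a|$, we have $\|f(x_j(t))\|\le\Psi(x_j(t))\le2eL_w$. Thus $\|f(x_j(t))-P_tf\|$ and $\|M_f(t)\|$ are at most $b:=4eL_w$. Moreover $\|P_tf\|\le\sigma_w$, since $P_tf_1=0$ and $P_t|v^\top x|\le\sum_g\sigma_g|v^g|\le\sigma_w\Omega(v)$.

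Let $\zeta_j(t)=W_j(t)\{f(x_j(t))-P_tf\}$. Then

$$M_f=\bar\zeta+(1-\bar W)M_f. \tag{5.10}$$

Using $|1-\bar W|\le\frac12+\frac12(1-\bar W)^2$, we obtain

$$\|M_f\|\le2\|\bar\zeta\|+b(1-\bar W)^2. \tag{5.11}$$

Fix $t$ and write $\bar\zeta=\{n^{-1}\sum_jW_jf(x_j)-P_tf\}-(\bar W-1)P_tf$. Symmetrize the first part. For $f_2$, also apply contraction to the $2$-Lipschitz functions $a\mapsto W_j\phi(a/W_j)$, omitting the indices with $W_j=0$. With (4.1), this gives

$$\|\bar\zeta(t)\|_{L^q}\le C\Big\|\Psi\Big(\frac1n\sum_j\xi_jW_j(t)x_j(t)\Big)\Big\|_{L^q}+\|P_tf\|\,\|\bar W(t)-1\|_{L^q}. \tag{5.12}$$

The $g$th block of the signed average has covariance at most $(\theta(t)/q)(\Sigma_t)_g$, and its summands are bounded by $2L\sqrt{d_g}\,\theta(t)/q$. For $t\in I$, inequality (4.1) and Lemma 5.1(iv) therefore bound (5.12) by $C\{\sigma_w\sqrt{\theta(t)}+L_w\theta(t)\}$. Also $\|\zeta_j(t)/n\|\le b\theta(t)$.

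On $I$, apply (5.11), Lemma 5.2 with $l=1$, and (5.7). On $I^c$, apply $\|M_f\|\le b$ and (5.7). This bounds the first two terms of (5.8) by (5.9).

*The last term.* Given the data, independently draw $\tilde x_i\sim P_{T_i}$ if $\Delta_i=1$, and set $\tilde x_i=0$ otherwise. The $\tilde x_i$ are i.i.d. with covariance $\pi H$, and $\mathrm E[f_2(\tilde x_i)\mid O_1,\dots,O_n]=\Delta_iP_{T_i}f_2$. Jensen's inequality, symmetrization and contraction give

$$\Big\|\int P_tf_2\,d(\mathbb F_n-\pi F)\Big\|_{L^q}\le C\Big\|\Psi\Big(\frac1n\sum_i\xi_i\tilde x_i\Big)\Big\|_{L^q}. \tag{5.13}$$

By (4.1) and Lemma 5.1(iv), the right side is at most $C(\sigma_w\sqrt{\pi q/n}+L_wq/n)$, which is bounded by (5.9). □

#### 5.2.4 Proof of Proposition 4.3

Keep the notation of Sect. 5.2.3. Relations (5.8), (5.10), (5.12) and (5.13) do not use (A.2) or $q\le N$, and the last two also hold with $L^1$ norms. If $|X_j^g|\le2L\sqrt{d_g}\,A_j$ for all $g$, then (4.1) and Lemma 5.1(iii), applied conditionally, give

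$$\mathrm E\Psi\Big(\sum_j\xi_jX_j\Big)\le CL_w\Big(q\sum_j\mathrm EA_j^2\Big)^{1/2}. \tag{5.14}$$

By (5.10), $\|M_f\|\le\min\{b,\|\bar\zeta\|+b|1-\bar W|\}$. Separate subject $i$ and use $\min(1,a)\le\sqrt a$. When $\Delta_i=1$, this gives

$$\|M_f(T_i)\|\le\Big\|\frac1n\sum_{j\ne i}\zeta_j(T_i)\Big\|+b\Big|\frac1n\sum_{j\ne i}(W_j(T_i)-1)\Big|+\frac bn+b\sqrt{\frac{2W_i(T_i)}n}.$$

Condition on $O_i$, and write $t=T_i$. By (5.12) for the other $n-1$ subjects, (5.14) and $\|P_tf\|\le b$, the first two terms have conditional expectation at most $CL_w\{q\,\mathrm EW(t)^2/n\}^{1/2}$. Multiplying by $\Delta_i$ and averaging yields

$$\mathrm E\int\|M_f\|\,d\mathbb F_n\le CL_w\sqrt{\pi\Gamma_2q/n}.$$

Next, (5.14) with $A_i=\Delta_i$ bounds the $L^1$ version of (5.13) by $CL_w\sqrt{\pi q/n}$. After symmetrization it gives the same bound for $\mathrm E\Psi(n^{-1}\sum_i\Delta_ix_i(T_i))$. The proposition follows from (5.8) and

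$$\Psi(U_n)\le\Psi\Big(\frac1n\sum_i\Delta_ix_i(T_i)\Big)+\int\|M_{f_1}\|\,d\mathbb F_n.\qquad\square$$

### 5.3 Proof of Theorem 4.3

#### 5.3.1 The upper bound

Take $k=s$ and $\epsilon=1/2$, and let $S$ be the set of active groups. Then $G_k=G/s$. On the cone in (4.3),

$$\Omega(v)\le2\|v_S\|_w+\Omega(v)/2+\sqrt s|v|,$$

so $\Omega(v)\le6\sqrt s|v|$. Thus $\Phi=6\sqrt{Ds}$ and $K=D^{5/2}$ are admissible. By (4.2) and (4.6), the stated $\lambda$ and $\bar\lambda=C\pi\{(d+q)/N+d\eta^2\}^{1/2}$ meet the requirements of Theorem 4.1. The hypothesis of (a) gives $q\le N$ and $25K\Phi\bar\lambda\le\pi$. The claim follows from (4.5). □

#### 5.3.2 The lower bounds

The construction contains a rare type of subject that has a high fitted risk but never fails. Such subjects carry substantial weight in every population risk set, so they influence $\beta^*$, but the sample contains few of them.

We treat (b) and (c) together. Put $a=(\log\nu-1)/2\ge1$. Let $\omega=1$ in case (b) and $\omega=1/(2a-1)$ in case (c), where $1/\log\nu\le\omega\le1$. For a sufficiently small universal constant $c_1$, set

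$$r^2=c_1\min\Big\{\omega^2,\frac{\omega\nu s(d+q)}{n\pi}\Big\}. \tag{5.15}$$

*Step 1: A packing.* This step is of the usual kind for group sparsity; compare Lounici et al. [14]. Over an alphabet of size $A\ge2$, there are at least $\max(A,A^{l/4})$ words of length $l$ with pairwise Hamming distances greater than $l/8$. The constant words give $A$. Greedy selection gives $A^{l/4}$, because a ball of radius $l/8$ has at most $2^{0.55l}A^{l/8}\le A^{3l/4}$ points.

Apply this first to $\{-1,1\}^d$ to obtain a set of sign patterns. Next, form $s-1$ disjoint blocks from the groups $2,\dots,G$, each containing $\lfloor(G-1)/(s-1)\rfloor\ge\max\{2,G/(2s)\}$ groups. Apply the bound again with $l=s-1$, where a letter specifies one group of a block and one sign pattern.

Give each selected coordinate the magnitude $r/\sqrt{(s-1)d}$. We obtain a set $\mathcal G$ of vectors $\gamma\in\mathbb R^{p-1}$, indexed by the coordinates $2,\dots,p$. Each has $s-1$ nonzero groups and norm $r$. For $\gamma\ne\gamma'$,

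$$\#\mathcal G\ge4,\qquad\log\#\mathcal G\ge cs(d+q),\qquad|\gamma-\gamma'|\ge r/8,\qquad\|\gamma-\gamma'\|_w\ge cr\sqrt s. \tag{5.16}$$

*Step 2: The first covariate.* Write the covariate vector as $(z_1(t),X)$, where $X\in\mathbb R^{p-1}$ does not depend on time. There are four types of subjects.

| Type | Probability | Outcome | $z_1(t)$ |
|---|---|---|---|
| 0 | $1-2\pi-p_3$ | censored at time $1/2$ | $-1$ |
| 1 | $\pi$ | censored at time $3$ | $-1$ |
| 2 | $\pi$ | event at a uniform time in $[1,2]$ | defined below |
| 3 | $p_3$ | censored at time $3$ | $1$ |

In case (b), a type 2 subject has $z_1(t)=-1$ for $t\le T-e^{-2a}U$ and $z_1(t)=z_\circ$ afterwards. Here $U$ is an independent uniform variable on $(0,1)$, and $z_\circ\in[-1,1]$ is chosen below. In case (c), a type 2 subject has $z_1\equiv z_\circ=-1+1/a$.

For now, ignore $X$ and give type 3 the mass $\pi\omega e^{-2a}$. For $t\in[1,2]$, types 1, 2 and 3 contribute to $\mathrm E[Y(t)e^{az_1(t)}]$ in the proportions $1:\chi(t):\omega$. In case (c), $\chi(t)\le e$. In case (b), $\chi(t)\le2$, because a type 2 subject has jumped and is still at risk with probability at most $e^{-2a}$. Hence type 1 has a share of at least $1/5$, and type 3 has a share $\alpha(t)\in[\omega/5,1/2]$. Put $\alpha=\int\alpha(t)\,dF(t)$.

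Let $\bar z_1(t)$ be the corresponding weighted mean of $z_1(t)$. We arrange that

$$z_\circ=\int\bar z_1(t)\,dF(t)\le1/2. \tag{5.17}$$

In case (b), type 1 has a share of at least $1/4$. The integral is thus a continuous function of $z_\circ\in[-1,1]$ with values in $[-1,1/2]$, and we take a fixed point. In case (c), types 1 and 3 together have weighted mean $(\omega-1)/(\omega+1)=z_\circ$, so $\bar z_1\equiv z_\circ\le0$.

*Step 3: The remaining covariates.* Let $\mu$ be the uniform law on $\{-1,1\}^{p-1}$. Fix $\gamma\in\mathcal G$ and put $\Lambda=\gamma^\top X$. Under $\mu$, the law of $\Lambda$ is symmetric, does not depend on $\gamma$, and satisfies $\mu(e^{t\Lambda})\le e^{t^2r^2/2}$.

For $h\ge1$ and $|\vartheta|\le11/\omega$, let $\mu_{\vartheta,h}$ have $\mu$-density proportional to $e^{\vartheta\Lambda}1(|\Lambda|\le h)$. With $\bar\vartheta=\max(1,|\vartheta|)$,

$$\big|e^{\vartheta\Lambda}1(|\Lambda|\le h)-1-\vartheta\Lambda\big|\le2\bar\vartheta^2\Lambda^2e^{|\vartheta\Lambda|}.$$

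Since $\bar\vartheta r\le11\sqrt{c_1}$, the right side has $L^2(\mu)$ norm at most $C\bar\vartheta^2r^2$. The normalizing constant is therefore $1+O(\bar\vartheta^2r^2)$, and

$$\Big\|\frac{d\mu_{\vartheta,h}}{d\mu}-1\Big\|_{L^2(\mu)}\le C\bar\vartheta r,\qquad\mu_{\vartheta,h}(\Lambda)=\vartheta r^2+O(\bar\vartheta^2r^3), \tag{5.18}$$

with universal constants. Under $\mu_{\vartheta,h}$, the variables $\operatorname{sign}(\gamma_j)X_j$ on the support of $\gamma$ are exchangeable, and the other coordinates are centered. Hence

$$\mu_{\vartheta,h}(X)=r^{-2}\mu_{\vartheta,h}(\Lambda)\,\gamma. \tag{5.19}$$

Put $h_1=1+a/2$, and choose $\vartheta_0\in[0,2/\alpha]$ such that

$$(1-\alpha)\mu_{1,h_1}(\Lambda)+\alpha\mu_{-\vartheta_0,1}(\Lambda)=0. \tag{5.20}$$

Such a value exists by continuity. Indeed, by symmetry and (5.18), the left side is positive at $\vartheta_0=0$, and at $\vartheta_0=2/\alpha$ it is at most $-r^2+O(r^3/\omega)<0$.

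We now define the law $P_\gamma$. Given the type, $X$ is independent of $(T,\Delta,z_1)$. It equals $0$ for type 0, has law $\mu_{0,h_1}$ for types 1 and 2, and has law $\mu_{-\vartheta_0-1,1}$ for type 3. The actual probability of type 3 is

$$p_3=\pi\omega e^{-2a}\,\frac{\mu_{0,h_1}(e^\Lambda)}{\mu_{-\vartheta_0-1,1}(e^\Lambda)}\le2\pi\omega e^{-2a}.$$

The inequality holds because all normalizing constants are close to $1$. In particular $2\pi+p_3\le1$. The numbers $z_\circ$, $\vartheta_0$ and $p_3$ can be taken to be the same for all $\gamma\in\mathcal G$.

*Step 4: The pseudo-true parameter is $(a,\gamma)$.* Weight the risk set at $t\in[1,2]$ by $e^{az_1(t)+\Lambda}$. By the choice of $p_3$, the weighted joint law of the type and $z_1(t)$ is exactly the one in Step 2. The conditional law of $X$ becomes $\mu_{1,h_1}$ for types 1 and 2, and $\mu_{-\vartheta_0,1}$ for type 3.

Subjects with an event have $z_1(T)=z_\circ$ and a centered $X$. Thus (5.17), (5.19) and (5.20) say that $\nabla\ell(a,\gamma)=0$. By convexity, $\beta^*=(a,\gamma)$ is a minimizer. It is unique because $H\succ0$, as we show next.

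*Step 5: $P_\gamma$ belongs to the class.* Assumption (A.1), the event probability and the sparsity are clear.

Every subject has $az_1(t)+\Lambda\le a+1$. For type 2 this uses $z_\circ\le1/2$ and $|\Lambda|\le1+a/2$. Also $R(t,\beta^*)\ge e^{-a}y(t)$ for all $t$, because $\mu_{0,h_1}(e^\Lambda)\ge1$ by Jensen's inequality and type 3 has $a+\Lambda\ge0$. Hence (A.2) holds with the constant $e^{2a+1}=\nu\le\Gamma$.

By (5.18) and the Cauchy–Schwarz and Khintchine inequalities, each law $\mu_{\vartheta,h}$ used above satisfies, for every $v$,

$$\operatorname{Var}(v^\top X)\ge|v|^2/2,\qquad\mathrm E(v^\top X)^2\le2|v|^2,\qquad\mathrm E|v^\top X|^3\le C|v|^3.$$

Since $|z_1|\le1$, the second and third conditions in (4.6) hold for large $D$, and so does $\mathrm E[x(T)x(T)^\top\mid\Delta=1]\preceq DI_p$. The fourth condition then follows from (3.2), applied with $\nu$ in place of $\Gamma$.

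For the first condition, let $\varsigma^2$ be the variance of $v_1z_1(t)+v^\top X$ in the weighted risk set. Conditioning on the type and on $z_1(t)$ gives $\varsigma^2\ge|v|^2/2$. It follows that

$$v_1^2\operatorname{Var}(z_1(t))\le2\varsigma^2+4|v|^2\le10\varsigma^2.$$

The shares of types 1 and 3 give $\operatorname{Var}(z_1(t))\ge4\omega/25$. Therefore $H\succeq c\omega I_p$, as required in both cases.

*Step 6: Fano's inequality.* Let $P_0$ be obtained from $P_\gamma$ by giving $X$ the law $\mu$ for types 1, 2 and 3. It does not depend on $\gamma$. Since $r\le1/2$ and $h_1^2\ge1+a$,

$$\mathrm{KL}(\mu_{0,h_1}\|\mu)=-\log\mu(|\Lambda|\le h_1)\le4e^{-(1+a)/(2r^2)}\le8r^2e^{-2a}.$$

The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so (5.18) gives $\mathrm{KL}(\mu_{-\vartheta_0-1,1}\|\mu)\le Cr^2/\omega^2$. Consequently, by (5.15) and (5.16) with $c_1$ small,

$$n\,\mathrm{KL}(P_\gamma\|P_0)\le Cn\Big(\pi r^2e^{-2a}+\frac{p_3r^2}{\omega^2}\Big)\le\frac{Cn\pi r^2}{\omega\nu}\le\frac14\log\#\mathcal G.$$

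Fano's inequality (see [20, Chap. 15]) states that every test among these hypotheses has average error probability at least

$$1-\frac{\max_\gamma n\,\mathrm{KL}(P_\gamma\|P_0)+\log2}{\log\#\mathcal G}\ge\frac14.$$

Apply this to the test that selects the element of $\mathcal G$ nearest to the last $p-1$ coordinates of $\tilde\beta$, in $|\cdot|$ or in $\|\cdot\|_w$. By (5.16), some $P_\gamma$ gives $\mathcal L(\tilde\beta-\beta^*)\ge cr^2$ with probability at least $1/4$. For the prediction loss we also use $\varsigma^2\ge|v|^2/2$ from Step 5. With (5.15), this proves (b) and (c).

Finally, $P_\gamma(T\ge3)\ge\pi$. Moreover $\|\beta^*\|_1=a+r\sqrt{(s-1)d}\le a+1$ when $n\pi\ge\nu s^2d(d+q)$. These are the two facts used after Theorem 4.3. □

## 6 Conclusions and further questions

Under arbitrary misspecification, the weighted group Lasso satisfies oracle inequalities whose leading term is set by the sandwich variance. In the worst case, the effective sample size is the expected number of events divided by the largest relative risk, and no estimator does better.

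Three questions remain. We have not shown that the second-order term $\eta$ is necessary. For time-independent covariates, our upper and lower bounds differ by powers of $\log\nu$. The sharpest weights in Theorem 4.1 depend on the unknown matrices $V_g$, and we have not analyzed estimated weights.
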